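# Injective Until Surjective: A Sharp Asymptotic Threshold for Generic Softmax and Linear Attention in Head Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. trace the weakness of linear attention to a failure of injectivity, and they restore injectivity by changing the normalization. This leaves open how much of the gap to Softmax attention the repair closes. We measure the gap by the *order* of an attention function: the largest $k$ such that any $k$ distinct queries receive linearly independent weights. Injectivity means order at least two.

Fix a head dimension $d\ge3$. For almost every choice of $N$ keys, Softmax attention has order $(1+o(1))N/(d+1)$. With $r$ generic analytic neurons as features, and under rank conditions like those of Han et al., linear attention has order $(1+o(1))r/(d+1)$ for either normalization. The new half of both statements is a surjectivity theorem: every vector of $\mathbb R^r$ is a linear combination of $(1+o(1))r/(d+1)$ values of a generic smooth map $\mathbb R^d\to\mathbb R^r$.

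The method also answers two classical questions asymptotically. For fixed $d\ge3$, the least dimension of a $k$-regular map of the $d$-cube that survives smooth perturbation is $(d+1-o(1))k$. For a fixed number of at least four variables and growing degree, the maximum Waring rank over $\mathbb R$ or $\mathbb C$ is asymptotic to the generic complex rank.

## 1 Introduction

Softmax attention compares each query with all $N$ keys. Linear attention [2] passes the comparison through $r$ features, which is cheaper but usually less accurate. Han et al. [1] explain the loss by viewing attention as a function from queries to weights. They show that this function is injective for Softmax and is not injective for linear attention with a continuous kernel $\mathbb R^d\to\mathbb R^d$. Their InLine attention regains injectivity by normalizing with subtraction.

Injectivity compares only two queries at a time, while networks routinely average the outputs of many. With its default identity kernel, InLine attention gives the query $(p+q)/2$ exactly the average of the weights of $p$ and $q$. Confusion therefore returns at three queries. We ask how many queries an attention function can keep apart in this stronger sense, and how many features linear attention needs to match Softmax.

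A linear relation among $k$ queries has $k(d+1)-1$ free parameters, so $k(d+1)$ generic features exclude all such relations. The difficulty is the converse. Real equations need not have solutions just because they have many unknowns. For $d=1$ and $d=2$ the count really is wasteful: $k$ and $2k-1$ features suffice, even after perturbation. We prove that from $d=3$ onward the count is asymptotically exact for generic maps.

The contributions are as follows. Throughout, $d\ge3$ is fixed and the other parameter tends to infinity.

**(1) A sharp order of injectivity.** Generic Softmax attention has order $\sim N/(d+1)$. Linear and InLine attention with generic analytic neurons and full-rank key features have order $\sim r/(d+1)$. In this setting, matching Softmax takes $(1-o(1))N$ features.

**(2) Borsuk's problem for stable maps.** The least dimension of a stably $k$-regular map of the $d$-cube is $\sim(d+1)k$. The known topological lower bounds have slope between $(d+1)/2$ and $d$, depending on $d$.

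**(3) Surjectivity at the same threshold.** On a window with $N$ generic keys, $\sim N/(d+1)$ Softmax heads are necessary and sufficient to realize every scalar filter. For polynomial kernels on an analytic manifold, the corresponding statement needs no genericity. In particular, maximum and generic Waring ranks agree asymptotically in four or more variables.

## 2 Related Works

**Softmax and linear attention.** Recent work bounds the approximation rank of Softmax attention [3] and the feature rank of nonnegative kernels [4]. Our question is the exact one raised in [1]. The finite witness theorem of Amir et al. [5] shows that the parameter count is sufficient for generic analytic networks. We show that it is asymptotically necessary for the property studied here. Cordonnier et al. [6] realize convolutions with one head per window position.

**$k$-regular maps.** A continuous map $\mathbb R^d\to\mathbb R^r$ is $k$-regular if any $k$ distinct points have linearly independent images. The search for the least $r$ goes back to Borsuk [7]. Boltyanskii, Ryshkov and Shashkin [8] proved $r\ge(d+1)\lfloor k/2\rfloor$. Cohen and Handel [9], for $d=2$, and Chisholm [10], for all powers of two, proved
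$$r\ge d(k-\alpha(k))+\alpha(k),\tag{1}$$
where $\alpha(k)$ counts the ones in the binary expansion of $k$.

An extension of (1) to all $d$ appeared in [11], but its proof has a gap; see [12] and [13, Remark 1.5]. As far as we know, the best established slope in $k$ is $2^{\lfloor\log_2d\rfloor}$. These proofs rule out an equivariant map from a configuration space. For $k$ a power of two, that map exists once $r\ge d(k-1)+1$ [11, Corollary 2.14], so this route cannot reach slope $d+1$.

Buczyński, Januszkiewicz, Jelisiejew and Michałek [13] construct $k$-regular maps with $r=(d+1)(k-1)$ in general, and with $r=d(k-1)+1$ when $k\le9$ or $d\le2$. Their work is the closest to ours. Our notion of stability follows the one Vassiliev [14] used for neighborly embeddings.

**Maximum rank.** The generic Waring rank is known [15]. Blekherman and Teitler [16] bound the maximum rank by twice the generic complex rank, over both $\mathbb C$ and $\mathbb R$. We know of no earlier asymptotic improvement of this factor in four or more variables. Over $\mathbb C$, the ratio tends to $2$ for binary forms and to $3/2$ for ternary forms [17].

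**Sources of the method.** Passing from an open set to the whole space by scaling is an idea from [16]. Our basic point set lies in a Chung–Yao lattice [18]. It was suggested by codimension-three Gorenstein ideals [19] and Herzog's theorem on their conormal modules [20], although our proof uses neither. The gluing step is a form of Viro's patchworking, close to Draisma's method [21]. Initial exponents are used as in the theory of Newton–Okounkov bodies [22].

## 3 Preliminaries

**Attention formulation.** Let $K_1,\dots,K_N\in\mathbb R^d$ be keys. Let $\phi:\mathbb R^d\to\mathbb R^r$ be the query feature map, and let $\Phi\in\mathbb R^{N\times r}$ hold the key features. The three attention functions of [1], with $r$ allowed to differ from $d$, are
$$\mathrm S_K(q)=\frac{(e^{q^\top K_j})_{j\le N}}{\sum_je^{q^\top K_j}},\qquad
\mathrm L_K(q)=\frac{\Phi\phi(q)}{\mathbf 1^\top\Phi\phi(q)},\qquad
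\mathrm{InL}_K(q)=\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\Phi\phi(q)+\frac{\mathbf 1}N .$$

**Order of injectivity.** For a map $f$ on an open ball $B$, let $\operatorname{ord}(f,B)$ be the largest $k$ for which $f$ is $k$-regular on $B$.

Attention weights sum to one, so an attention function is injective exactly when its order is at least two. For the same reason, the coefficients of any linear relation among weight vectors sum to zero. Order less than $k$ thus means that two disjoint weighted pools, with at most $k$ queries in total, have the same average weights. Their average outputs then agree for every value matrix.

**Nondegenerate maps.** Let $T$ be the least integer with $\binom{T+d}d\ge r$. A smooth map into $\mathbb R^r$ is *nondegenerate at $x_0$* if its partial derivatives of orders $0,\dots,T$ at $x_0$ span $\mathbb R^r$. This asks one Taylor matrix to have full rank, so it is an open and dense condition.

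**Analytic neurons.** By $r$ analytic neurons we mean $\phi(q)=(\rho(a_i^\top q+b_i))_{i\le r}$, where $\rho:\mathbb R\to\mathbb R$ is real analytic and not a polynomial. Examples are the exponential, softplus, GELU and SiLU.

We write
$$h_d(r)=\frac r{d+1}+C_d\,r^{1-1/(4d)},$$
where $C_d$ is a sufficiently large constant depending only on $d$.

## 4 Measuring the Gap between Linear and Softmax Attention

This section states the results and explains their meaning. Complete proofs are in Appendix A.

### 4.1 Order of the Attention Function

We begin with the parameter count. Its first assertion is essentially contained in [5].

**Proposition 1** (Generic neurons). *For almost every choice of the parameters of $r$ analytic neurons, $\phi$ is $\lfloor r/(d+1)\rfloor$-regular on $\mathbb R^d$, and both $\phi$ and $(\phi,1)$ are nondegenerate on a dense set.*

The main theorem says that slightly more points already generate every vector.

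**Theorem 2** (Injective until surjective). *Let $d\ge3$ and $r\ge2$. Let $B\subset\mathbb R^d$ be an open ball, and let $f:B\to\mathbb R^r$ be smooth and nondegenerate at some point. Then every vector of $\mathbb R^r$ is a linear combination of at most $h_d(r)$ vectors $f(x)$ with $x\in B$. Moreover, $\operatorname{ord}(f,B)\le h_d(r)$.*

**Why dimension three matters.** Label the vertices of a regular $n$-gon, $n$ odd, by distinct numbers. Send each triangle to the point of $\mathbb R^3$ given by the elementary symmetric functions of its labels. About $n^3/24$ triangles contain the center. Their winding numbers produce a signed measure that annihilates all polynomials of degree at most $n-4$, a space of dimension about $n^3/6$.

This is four equations per point, matching its three coordinates and one weight. We show that the solution is transverse, so it persists under perturbation. A lifting step gains one more equation per point in each additional dimension, and a gluing step transfers the solution to other feature spaces.

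**Theorem 3** (Orders of the three attention functions). *Let $d\ge3$ and $N,r\ge2$.*

*(a) For almost every $K\in\mathbb R^{N\times d}$ and every ball $B$,*
$$\lfloor N/(d+1)\rfloor\le\operatorname{ord}(\mathrm S_K,B)\le h_d(N).$$

*(b) For almost every choice of $r$ analytic neurons, the following hold for every $\Phi$ and every ball $B$. If $\operatorname{rank}\Phi=r$ and the denominator of $\mathrm L_K$ has no zero on $B$, then*
$$\lfloor r/(d+1)\rfloor\le\operatorname{ord}(\mathrm L_K,B)\le h_d(r).$$
*If $\operatorname{rank}[\Phi,\mathbf 1]=r+1$, then*
$$\lfloor r/(d+1)\rfloor\le\operatorname{ord}(\mathrm{InL}_K,B)\le h_d(r+1).$$
*The upper bounds do not need the rank conditions.*

The order of Softmax attention thus grows with the context, whereas that of linear attention is set by its width. Subtraction amounts to one extra constant feature and leaves the leading term unchanged.

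**Designing the kernel.** One could try to beat generic features by design. Call $f:[-1,1]^d\to\mathbb R^r$ *stably $k$-regular* if every map in some $C^\infty$ neighborhood of $f$ is $k$-regular. Let $R(d,k)$ be the least $r$ for which such a map exists.

**Theorem 4** (Borsuk's problem for stable maps). *For fixed $d\ge3$,*
$$(d+1)k-O_d\big(k^{1-1/(4d)}\big)\le R(d,k)\le(d+1)k .$$
*Also $R(1,k)=k$ and $2k-\alpha(k)\le R(2,k)\le2k-1$. Hence*
$$\lim_{k\to\infty}\frac{R(d,k)}k=\begin{cases}d,&d\le2,\\ d+1,&d\ge3.\end{cases}$$

The new part is the lower bound for $d\ge3$. The upper bounds are the projection arguments of [13], with stability checked.

Some hypothesis such as stability is necessary. The polynomial map of [13] from a small ball in $\mathbb C^2$ to $\mathbb C^{2k-1}$ is $k$-regular over $\mathbb C$. It therefore gives a real $k$-regular map with $d=4$ and $r=4k-2$. By Theorem 4, stable maps in this dimension need $(5-o(1))k$ features.

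### 4.2 Local Modeling with Few Heads

The second property studied in [1] is local modeling. InLine attention obtains it by adding an explicit filter over a window. For a fixed context and position, this adds a constant vector to $\mathrm{InL}_K(q)$. The sum is still a linear image of $(\phi(q),1)$, so the upper bound of Theorem 3 continues to hold.

Softmax attention can realize such filters by itself. Let $N$ now be the number of positions in a window, let $K$ hold their positional keys, and consider heads that share keys and values.

**Corollary 5** (Heads needed for every filter). *Let $d\ge3$ and $N\ge2$. For almost every $K\in\mathbb R^{N\times d}$, each filter $w\in\mathbb R^N$ can be written as*
$$w=\sum_{i=1}^Hc_i\,\mathrm S_K(q_i),\qquad c_i\in\mathbb R,\qquad H\le h_d(N).$$
*For every $K$, almost every $w$ requires $H\ge N/(d+1)$.*

To leading order, one number therefore marks both the end of injectivity and the ability to realize all filters. In contrast, any number of linear attention heads sharing $\Phi$ stays in a subspace of dimension at most $r$.

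## 5 Polynomial Kernels and Waring Rank

Polynomial kernels $(1+\psi(q)^\top\psi(K_j))^m$ have highly structured features, which need not be nondegenerate. Surjectivity holds at the same threshold nonetheless.

**Theorem 6** (Polynomial kernels). *Let $d\ge3$, and let $\Omega\subset\mathbb R^d$ be open and connected. Let $\psi:\Omega\to\mathbb R^D$ be real analytic, with differential of rank $d$ at some point. Put $W_m=\{p\circ\psi:\deg p\le m\}$ and $r_m=\dim W_m$. For every ball $B\subset\Omega$, every linear functional on $W_m$ is a linear combination of at most*
$$\big(1+O_\psi(m^{-1/4})\big)\frac{r_m}{d+1}$$
*evaluations at points of $B$. Almost every functional requires at least $r_m/(d+1)$.*

With scalar values, the state of linear attention is such a functional. The theorem therefore gives the asymptotically least number of key–value pairs that can reproduce every state exactly. It also gives signed cubature formulas of this size for every functional. Taking $\psi$ to be the identity leads to Waring's problem for forms.

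**Corollary 7** (Maximum Waring rank). *Fix $d\ge3$ and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The least $k$ such that every form of degree $m$ in $d+1$ variables over $\mathbb F$ is a linear combination of $k$ $m$-th powers of linear forms over $\mathbb F$ is*
$$\big(1+O_d(m^{-1/4})\big)\frac1{d+1}\binom{m+d}d .$$
*For four variables and odd $m$, it is at most $(m+3)(m+4)(m+5)/24$.*

The binary and ternary ratios recalled in Section 2 show that the condition $d\ge3$ cannot be removed from Theorem 6 or Corollary 7.

## 6 Conclusion

The injectivity identified in [1] is the first level of a hierarchy. For fixed $d\ge3$ and generic parameters, we have determined asymptotically how far each attention function climbs it: to $N/(d+1)$ for Softmax, and to $r/(d+1)$ for linear attention with analytic neurons and full-rank key features. One transverse configuration in three dimensions yields these thresholds, the least dimension of stably $k$-regular maps, and the leading term of the maximum Waring rank.

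# Appendix

## A Mathematical Proof

### A.1 Proof of Proposition 1

Write $\theta=(a,b)\in\mathbb R^{d+1}$, and let $k=\lfloor r/(d+1)\rfloor$. For the first assertion we may assume $k\ge1$. Let $X$ be the manifold of tuples $x=(c,q_1,\dots,q_k)$ with $c\in S^{k-1}$ and the $q_j$ distinct. Then $\dim X=k(d+1)-1<r$. Put
$$g(x,\theta)=\sum_jc_j\,\rho(a^\top q_j+b).$$

For fixed $x$, this function of $\theta$ is not identically zero. Otherwise, differentiating in $a$ at $a=0$ would give $\rho^{(|\beta|)}(b)\sum_jc_jq_j^\beta=0$ for all $\beta$ and $b$. No derivative of $\rho$ vanishes identically, so all these moments would vanish, forcing $c=0$.

By analyticity, at each zero of $g$ there is a multi-index $\beta$ with $\partial_\theta^\beta g=0$ and $\nabla_\theta\partial_\theta^\beta g\ne0$. Hence the set
$$\{(x,\theta_1,\dots,\theta_r):g(x,\theta_i)=0\text{ for all }i\}$$
lies in countably many submanifolds of codimension $r$. Since $\dim X<r$, its projection to the parameters has measure zero. Outside that projection, $\phi$ is $k$-regular.

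The derivatives of one neuron at $q=0$ are $\rho^{(|\beta|)}(b)a^\beta$. These are linearly independent functions of $\theta$. So for every $T$, the Taylor polynomials of degree $T$ of the neurons span all polynomials of degree at most $T$. Some choice of parameters therefore makes $\phi$ nondegenerate at $0$, and some choice does so for $(\phi,1)$. In each case nondegeneracy follows from the nonvanishing of a minor that is analytic in the parameters and in the base point. It holds at $0$ for almost all parameters, and then at a dense set of base points. ∎

### A.2 Transverse relations among monomials

Let $U$ be a finite-dimensional space of smooth functions on an open set. For weights $c_1,\dots,c_k$ and points $x_1,\dots,x_k$, define $F(c,x)\in U^*$ by
$$F(c,x)(g)=\sum_jc_j\,g(x_j).$$
A *regular zero* is a zero of $F$ at which its differential is surjective. Zero weights and repeated points are allowed. We use two consequences of the implicit function theorem.

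- **Persistence.** A map sufficiently $C^1$-close to $F$ near a regular zero has a regular zero nearby.
- **Surjectivity.** The image of any neighborhood of a regular zero contains a neighborhood of $0$. After scaling the weights, every functional is a combination of $k$ evaluations at points near the $x_j$.

Call a finite set $Z$ a *block* for $U$ if it has two properties.

- **(B1)** There are weights $c_z$, all nonzero, with $\sum_{z\in Z}c_zg(z)=0$ for every $g\in U$.
- **(B2)** If $g\in U$ and its gradient both vanish on $Z$, then $g=0$.

A block gives a regular zero with $k=|Z|$. Indeed, $g$ annihilates the image of the differential exactly when $g(z)=0$ and $c_z\nabla g(z)=0$ for all $z$. A set *determines* $U$ if no nonzero element of $U$ vanishes on it.

For finite $A\subset\mathbb Z^d$, let $U_A$ be the span of the monomials $x^a$, $a\in A$, on $(0,\infty)^d$. Let $\kappa(A)$ be the least $k$ for which $U_A$ has a regular zero, with $\kappa(\emptyset)=0$. We have $\kappa(A)\le|A|$: take zero weights at points whose evaluations form a basis of $U_A^*$. Write
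$$\Delta^d_S=\{a\in\mathbb Z_{\ge0}^d:a_1+\dots+a_d\le S\}.$$

**Lemma 1** (Gluing). *The function $\kappa$ is monotone under inclusion, and it is invariant under $a\mapsto Ga+v$ for $G\in GL_d(\mathbb Z)$ and $v\in\mathbb Z^d$. If a hyperplane missing $A$ splits it into $A_+$ and $A_-$, then $\kappa(A)\le\kappa(A_+)+\kappa(A_-)$.*

*Proof.* A regular zero stays regular when equations are dropped, which gives monotonicity. In logarithmic coordinates, the components of $F$ are $F_a(c,u)=\sum_jc_je^{a\cdot u_j}$. The change of variables $(c_j,u_j)\mapsto(c_je^{v\cdot u_j},G^\top u_j)$ gives invariance.

Choose $\xi$ and $\theta$ so that $s_a=\xi\cdot a-\theta$ is positive on $A_+$ and negative on $A_-$. Use $\kappa(A_+)$ weighted points $(e^{-\lambda\theta}c_j^+,\,u_j^++\lambda\xi)$ and $\kappa(A_-)$ weighted points $(e^{\lambda\theta}c_j^-,\,u_j^--\lambda\xi)$. Component $a$ becomes
$$e^{\lambda s_a}F_a(c^+,u^+)+e^{-\lambda s_a}F_a(c^-,u^-).$$
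Divide it by $e^{\lambda|s_a|}$ and let $\lambda\to\infty$. The resulting map converges locally in $C^1$ to
$$\big((F_a(c^+,u^+))_{a\in A_+},\ (F_a(c^-,u^-))_{a\in A_-}\big).$$
This limit has a regular zero, and persistence finishes the proof. ∎

Now let $n=2\ell+1\ge5$, and fix a set $Y$ of $n$ distinct positive numbers. To each three-element subset $\tau=\{u,v,w\}$ of $Y$ associate
$$z_\tau=(u+v+w,\ uv+vw+wu,\ uvw)\in(0,\infty)^3 .$$
These points are distinct. Let $\Gamma$ be the set of all of them. Given a placement of $Y$ on the vertices of a regular $n$-gon, call $\tau$ *central* if its triangle contains the center. Since $n$ is odd, no chord passes through the center.

**Lemma 2** (The polygon block). *Let $U$ be the space of polynomials of degree at most $n-4$ in three variables. Then $\Gamma$ determines $U$. For every placement, $Z=\{z_\tau:\tau\text{ central}\}$ is a block for $U$, and $|Z|=n(n^2-1)/24$.*

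*Proof.* Let $t_i$, $i\in\mathbb Z/n$, be the number at vertex $i$. For $g\in U$ put
$$G(u,v,w)=g(u+v+w,\ uv+vw+wu,\ uvw),\qquad H=(u-v)(v-w)(w-u)\,G .$$
The polynomial $G$ is symmetric, of degree at most $n-4$ in each variable. The polynomial $H$ is alternating, of degree at most $n-2$ in each variable. If $g$ vanishes on $\Gamma$, then $H$ vanishes on $Y^3$, so $H=0$. The elementary symmetric functions are algebraically independent, so $g=0$. Thus $\Gamma$ determines $U$.

*Property (B1).* Let $s_{ij}\in\{-\ell,\dots,\ell\}$ be congruent to $j-i$ modulo $n$, and put
$$\omega_{ijl}=(s_{ij}+s_{jl}+s_{li})/n .$$
This is the winding number of the oriented triangle about the center. It is alternating, equals $\pm1$ on central triangles, and is zero otherwise.

Let $\mu_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Lagrange interpolation gives $\sum_i\mu_ip(t_i)=0$ whenever $\deg p\le n-2$. Each of the three terms of $\omega_{ijl}$ omits one index. Summing over that index first gives
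$$\sum_{i,j,l}\omega_{ijl}\,\mu_i\mu_j\mu_l\,H(t_i,t_j,t_l)=0 .$$
The summand is symmetric in $(i,j,l)$, because $\omega$ and $H$ are both alternating. The identity is therefore a relation $\sum_{\tau\text{ central}}c_\tau g(z_\tau)=0$, with every $c_\tau$ nonzero and independent of $g$.

*Property (B2).* Suppose $g$ and $\nabla g$ vanish on $Z$. We show that $G(t_i,t_j,\cdot)\equiv0$ for all $i\ne j$, by downward induction on their cyclic distance $\delta\in\{1,\dots,\ell\}$. After relabeling, the pair is $\{0,\delta\}$. The polynomial $p(w)=G(t_0,t_\delta,w)$ has the following zeros.

- For $\ell<l\le\ell+\delta$, the three arcs $\delta$, $l-\delta$ and $n-l$ are at most $\ell$. The triangle is central, so $t_l$ is a double zero. This accounts for $2\delta$ zeros.
- For $\delta<l\le\ell$, the distance from $0$ to $l$ exceeds $\delta$, so $p(t_l)=0$ by induction and symmetry. This gives $\ell-\delta$ zeros.
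- For $\ell+\delta<l\le2\ell$, the distance from $\delta$ to $l$ is $n-l+\delta>\delta$, so again $p(t_l)=0$. This gives $\ell-\delta$ zeros.

The last two ranges are empty when $\delta=\ell$, which starts the induction. In every case there are $2\ell=n-1>\deg p$ zeros with multiplicity, so $p=0$. Hence $g$ vanishes on $\Gamma$, and $g=0$.

*Size.* The first range lists all central triangles through the pair $\{0,\delta\}$. There are $n$ pairs at each distance, so $|Z|=\frac n3\sum_{\delta=1}^\ell\delta=n(n^2-1)/24$. ∎

An *$(M,b,k)$-system* for $A\subset\mathbb Z^e$ consists of a finite set $\Gamma\subset(0,\infty)^e$ that determines $U_A$, and blocks $Z_0,\dots,Z_{M-1}\subset\Gamma$ for $U_A$, each of size $k$. Every point of $\Gamma$ must lie in $Z_i$ for exactly $b$ indices $i$. Blocks may repeat.

**Lemma 3** (Lifting). *If $A$ has an $(M,b,k)$-system, then $A'=A\times\{0,\dots,M+b-1\}$ has an $(M+b,\,b,\,Mk)$-system.*

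*Proof.* Put $L=M+b$, and choose distinct positive numbers $y_j$, $j\in\mathbb Z/L$. Define
$$\Gamma'=\Gamma\times\{y_j:j\in\mathbb Z/L\},\qquad Z'_j=\bigcup_{i=0}^{M-1}Z_i\times\{y_{i+j}\}.$$
An element $g(x,y)$ of $U_{A'}$ has degree less than $L$ in $y$, and $g(\cdot,y)\in U_A$ for each $y$. So $\Gamma'$ determines $U_{A'}$. Each $Z'_j$ has $Mk$ points. The point $(z,y_l)$ lies in $Z'_j$ exactly when $j=l-i$ for an index $i$ with $z\in Z_i$, which happens for $b$ values of $j$.

Adding the relations on the $M$ layers gives (B1) for $Z'_j$. For (B2), suppose $g$ and $\nabla g$ vanish on $Z'_j$. Property (B2) of $Z_i$ gives $g(\cdot,y_{i+j})\equiv0$ for each $i<M$. Fix $z\in\Gamma$. The polynomial $g(z,\cdot)$ vanishes at these $M$ heights, and it has a double zero at the $b$ heights for which $z\in Z_i$. It has $L$ zeros and degree less than $L$, so it is zero. Thus $g$ vanishes on $\Gamma'$, and $g=0$. ∎

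**Lemma 4** (The key estimate). *For $d\ge3$, every finite $A\subset\mathbb Z^d$ and every integer $S\ge1$,*
$$\kappa(A)\le\big(1+O_d(S^{-1/3})\big)\frac{|A+\Delta_S^d|}{d+1}.$$

*Proof.* If $S<125d^2$, use $\kappa(A)\le|A|$. Otherwise let $n\ge5$ be the largest number of the form $2^j+1$ with $d^2n^3\le S$. Then $1/n=O_d(S^{-1/3})$.

*A system in dimension three.* Identify $Y$ with the projective line over the field with $n-1$ elements. Its group $PGL_2$ acts sharply 3-transitively and has order $M=n(n-1)(n-2)$. Compose one placement of $Y$ with each group element. Lemma 2 gives $M$ blocks of size $k_0=n(n^2-1)/24$.

Exactly six group elements carry one given three-element set to another. So every point of $\Gamma$ lies in $b=6k_0$ of the blocks. We obtain an $(M,b,k_0)$-system for $\Delta^3_{n-4}$, with
$$\frac bM=\frac{n+1}{4(n-2)}\ge\frac14 .$$

*A box in dimension $d$.* Put $L_i=M+ib$ and $E=\prod_{i=1}^{d-3}\{0,\dots,L_i-1\}$, a single point when $d=3$. Applying Lemma 3 a total of $d-3$ times gives
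$$\kappa(\Delta^3_{n-4}\times E)\le k_0\prod_{i=0}^{d-4}L_i=k_0|E|\,\frac M{M+(d-3)b}\le\frac{4k_0|E|}{d+1}.$$

Let $Q=\{0,\dots,n-4\}^3\times E$. The hyperplanes $a_i-a_j=\frac12$, for $1\le i<j\le3$, cut $Q$ into at most six pieces, according to the ordering of $a_1,a_2,a_3$ with ties broken by index. After permuting coordinates, each piece lies in $\{0\le a_1\le a_2\le a_3\le n-4\}\times E$. Taking successive differences maps this set unimodularly onto $\Delta^3_{n-4}\times E$. By Lemma 1,
$$\kappa(Q)\le\frac{24k_0|E|}{d+1}\le\Big(\frac n{n-3}\Big)^3\frac{|Q|}{d+1}.$$
The side lengths of $Q$ sum to at most $d^2n^3$, so $Q\subset\Delta_S^d$.

*Tiling.* There are $|Q|$ grid tilings of $\mathbb Z^d$ by translates of $Q$, and every integer translate belongs to exactly one of them. The number of translates meeting $A$ is $|A-Q|$. This equals $|A+Q|$, because $-Q$ is a translate of $Q$. In some tiling, therefore, at most $|A+Q|/|Q|$ boxes meet $A$. Cut along the half-integer hyperplanes between the boxes and apply Lemma 1 repeatedly:
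$$\kappa(A)\le\frac{|A+Q|}{|Q|}\,\kappa(Q)\le\Big(\frac n{n-3}\Big)^3\frac{|A+\Delta_S^d|}{d+1}.\qquad∎$$

Taking $A=\Delta_T^d$ and $S=\lceil T^{3/4}\rceil$ gives, for $T\ge1$,
$$\kappa(\Delta_T^d)\le\big(1+O_d(T^{-1/4})\big)\frac{T^d}{(d+1)!}.\tag{2}$$

### A.3 Proof of Theorem 2

Order exponents by putting $a\prec a'$ if $|a|<|a'|$, or if $|a|=|a'|$ and the first nonzero entry of $a'-a$ is positive. The *initial exponent* of a function is the least exponent that occurs in its Taylor series at $0$.

**Lemma 5** (From monomials to smooth functions). *Let $W$ be a finite-dimensional space of smooth functions near $0$ in which every nonzero element has a nonzero Taylor series. Let $A$ be the set of their initial exponents. Then $|A|=\dim W$. In every neighborhood of $0$, every functional on $W$ is a linear combination of $\kappa(A)$ evaluations.*

*Proof.* Gaussian elimination gives a basis $(f_a)_{a\in A}$ in which $f_a$ has initial term $x^a$. Put $w_i=1+\eta^i$. Choose $\eta>0$ so small that, for each $a\in A$, we have $w\cdot a<|a|+1$, and $w\cdot a<w\cdot a'$ whenever $a\prec a'$ and $|a'|=|a|$. These are finitely many conditions.

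Expand $f_a$ to degree $|a|$. After the substitution $x_i\mapsto\varepsilon^{w_i}x_i$, the remainder and its first derivatives in $x$ are $O(\varepsilon^{|a|+1})$ on bounded sets. Hence
$$\varepsilon^{-w\cdot a}f_a(\varepsilon^{w_1}x_1,\dots,\varepsilon^{w_d}x_d)\longrightarrow x^a$$
locally in $C^1$ as $\varepsilon\to0$. By persistence, the rescaled functions have a regular zero with $\kappa(A)$ points, lying in a bounded set independent of $\varepsilon$. Undoing the rescaling gives a regular zero for $W$ with points arbitrarily close to $0$. Surjectivity finishes the proof. ∎

Translate the point of nondegeneracy to $0$, and let $W$ be the span of the components of $f$. Nondegeneracy says that no nontrivial combination of the components has all derivatives of order at most $T$ equal to zero at $0$. So $\dim W=r$, and its initial exponents lie in $\Delta_T^d$.

The definition of $T$ gives $T\ge1$ and
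$$\frac{T^d}{d!}\le\binom{T-1+d}d<r\le\binom{T+d}d\le(2T)^d .$$
By (2), $\kappa(\Delta_T^d)\le h_d(r)$ once $C_d$ is large enough. Lemmas 1 and 5 now give the first assertion, with points in any prescribed neighborhood of $0$.

For the second assertion, choose $x'\in B\setminus\{0\}$ and a neighborhood of $0$ that omits $x'$. Write $f(x')$ as a combination of at most $\lfloor h_d(r)\rfloor$ values from that neighborhood. This is a nontrivial relation among at most $\lfloor h_d(r)\rfloor+1$ distinct points. ∎

### A.4 Proofs of Theorem 3 and Corollary 5

The order of a map does not change under multiplication by a nowhere vanishing scalar function, or under composition with an injective linear map. Composition with an arbitrary linear map cannot increase it.

For (a), apply Proposition 1 with $\rho=\exp$, $r=N$ and $a_j=K_j$. The biases only rescale coordinates. So for almost every $K$, the map $f(q)=(e^{q^\top K_j})_j$ is $\lfloor N/(d+1)\rfloor$-regular and is nondegenerate somewhere in every ball. Theorem 2 applies to $f$, and $\mathrm S_K$ is a positive scalar function times $f$. This proves (a) and the first assertion of Corollary 5.

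Combinations of $H$ heads form a smooth image of $\mathbb R^{H(d+1)}$. That image has measure zero when $H(d+1)<N$, which proves the second assertion of Corollary 5.

For (b), $\mathrm L_K$ is a nowhere vanishing scalar function times $\Phi\phi$, and $\Phi$ is injective when it has rank $r$. The map $\mathrm{InL}_K$ is the image of $(\phi,1)$ under
$$(z,t)\mapsto\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\Phi z+\frac tN\mathbf 1 .$$
If this vector is zero, summing its coordinates gives $t=0$, and then $\Phi z$ is a multiple of $\mathbf 1$. So the linear map is injective when $\operatorname{rank}[\Phi,\mathbf 1]=r+1$. Apply Proposition 1 and Theorem 2 to $\phi$ and to $(\phi,1)$, noting that appending a coordinate preserves $k$-regularity. ∎

### A.5 Proof of Theorem 4

*A criterion for stability.* Let $P$ be the space of polynomials of degree less than $k$, with any norm. For a signed measure $\sigma$ with at most $k$ atoms, let $\|\sigma\|$ be its norm in $P^*$. It is positive when $\sigma\ne0$, since $P$ interpolates at any $k$ points.

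We use Kergin interpolation in Micchelli's form [23]. A function $g\in C^{k-1}$ on a cube agrees at points $x_0,\dots,x_{k-1}$ of the cube with the polynomial
$$p_g(x)=\sum_{j=0}^{k-1}\int_{\Sigma_j}D^jg\Big(\sum_{i\le j}\theta_ix_i\Big)(x-x_0,\dots,x-x_{j-1})\,d\theta,\tag{3}$$
where $\Sigma_j$ is the standard simplex, of volume $1/j!$. Consequently
$$|\sigma(g)|=|\sigma(p_g)|\le C\|g\|_{C^{k-1}}\|\sigma\|,$$
with $C$ independent of the atoms. Suppose a map $f$ satisfies
$$|\sigma(f)|\ge\gamma\|\sigma\|\tag{4}$$
for some $\gamma>0$ and all such $\sigma$ on the cube. Then every sufficiently $C^{k-1}$-close map satisfies (4) with $\gamma/2$. So $f$ is stably $k$-regular.

We also use the usual projection fact. If $\mathcal C\subset P^*$ is a semialgebraic cone of dimension at most $r$, then for almost all $p_1,\dots,p_r\in P$, no nonzero element of $\mathcal C$ annihilates every $p_i$. Indeed, the unit vectors of $\mathcal C$ form a set of dimension at most $r-1$, and each imposes $r$ independent linear conditions on $(p_1,\dots,p_r)$.

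*Upper bound in all dimensions.* The measures with at most $k$ atoms form a semialgebraic cone in $P^*$ of dimension at most $k(d+1)$. Its closure has the same dimension. Apply the projection fact to the closure. Compactness of its set of unit vectors gives (4), so $R(d,k)\le k(d+1)$.

*Dimension one.* A basis of $P$ satisfies (4), and $r\ge k$ is necessary. So $R(1,k)=k$.

*Dimension two.* We follow [13]. Let $\sigma_\nu$ have at most $k$ atoms, all tending to $0$. Suppose $\|\sigma_\nu\|=1$ and $\sigma_\nu\to\lambda$ in $P^*$. By (3), $\sigma_\nu(g)\to0$ for every monomial $g$ of degree at least $k$. Extend $\lambda$ by zero on those monomials, so that $\sigma_\nu\to\lambda$ on every polynomial.

The bilinear form $(g,g')\mapsto\lambda(gg')$ is a limit of forms of rank at most $k$. Its kernel is therefore an ideal of some colength $j\le k$. This ideal is supported at the origin and is annihilated by $\lambda$.

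The complex ideals of colength $j$ supported at the origin of the plane form a variety of dimension $j-1$ [24]. Each is annihilated by a $j$-dimensional space of functionals. All the limits $\lambda$ thus lie in one semialgebraic cone of dimension at most $2k-1$. Choose $f=(p_1,\dots,p_{2k-1})$ by the projection fact.

Then (4) holds on some small cube. Otherwise there would be a sequence as above with $\sigma_\nu(f)\to0$, and its limit would be a nonzero element of the cone annihilating $f$. Rescaling the cube gives $R(2,k)\le2k-1$. The lower bound is (1), applied to the open square.

*Lower bound for $d\ge3$.* Let $k\ge2$, and let $f$ be stably $k$-regular with $r=R(d,k)$. Adding an arbitrarily small polynomial map gives its Taylor matrix at $0$ full rank. The resulting map is nondegenerate at $0$ and is still $k$-regular. Theorem 2 yields
$$k\le\frac r{d+1}+C_dr^{1-1/(4d)} .$$
Substituting $r\le(d+1)k$ in the error term completes the proof. ∎

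### A.6 Proofs of Theorem 6 and Corollary 7

By analyticity, the differential of $\psi$ has rank $d$ at some point of $B$. After subtracting constants, $d$ of the components of $\psi$ form analytic local coordinates $x_1,\dots,x_d$ centered at that point. Since $\Omega$ is connected, every nonzero element of $W_m$ has a nonzero Taylor series in these coordinates. Let $A_m$ be the set of initial exponents of $W_m$, so that $|A_m|=r_m$.

If $g\in W_m$ and $a\in\Delta_S^d$, then $x^ag\in W_{m+S}$, and its initial exponent is that of $g$ plus $a$. Hence $A_m+\Delta_S^d\subset A_{m+S}$. Lemma 4 gives
$$\kappa(A_m)\le\big(1+O_d(S^{-1/3})\big)\frac{r_{m+S}}{d+1}.$$
The sequence $r_m$ is the affine Hilbert function of $\mathbb R[y_1,\dots,y_D]/\{p:p\circ\psi=0\}$, so it is a polynomial in $m$ for large $m$. With $S=\lceil m^{3/4}\rceil$, this gives $r_{m+S}=(1+O_\psi(m^{-1/4}))\,r_m$. Lemma 5 now proves the upper bound of Theorem 6. The lower bound holds because combinations of $k$ evaluations depend smoothly on $k(d+1)$ parameters.

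For Corollary 7, the coefficient of $y_0^{m-|a|}y^a$ in
$$\sum_{j=1}^kc_j\,(y_0+x_j\cdot y)^m$$
is a fixed nonzero multinomial coefficient times $\sum_jc_jx_j^a$, for $a\in\Delta_m^d$. By surjectivity, $k=\kappa(\Delta_m^d)$ terms represent every real form.

A real regular zero is also a regular zero of the complexified polynomial map, because the Jacobian is the same matrix. The holomorphic implicit function theorem and scaling then give every complex form with the same $k$. Estimate (2) is the claimed upper bound. Over either field, counting parameters gives $k(d+1)\ge\binom{m+d}d$. Finally, for $d=3$ and odd $m$, Lemma 2 with $n=m+4$ gives $\kappa(\Delta_m^3)\le(m+3)(m+4)(m+5)/24$. ∎

## B Limitations

The asymptotics hold for fixed $d$, and the error term decays slowly. They give no useful numerical estimate at head dimensions such as 32 or 64, where Proposition 1 together with (1) is more informative.

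The results concern exact identities. The coefficients may be large and of either sign, and we make no claim about conditioning, training or accuracy. Piecewise linear kernels fall outside Theorem 3. Their order is at most two, since three collinear queries in one linear region are dependent.

Theorem 4 concerns stable maps. We do not determine the least dimension for arbitrary continuous $k$-regular maps, and the example with $d=4$ shows that the two problems have different answers.
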